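\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\abr}[1]{\langle #1 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of Recovery Guarantees under Adversarial Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
We give a short, self-contained proof of the theorem of Dhaliwal and Hambrook \cite{DH} on recovering a compressible signal from sparse adversarial noise by Iterative Hard Thresholding (IHT). The theorem contains two error bounds. In \cite{DH}, one comes from a restricted isometry property and a general convergence theorem, and the other from a separate argument. We obtain both from one recursion, whose proof needs only the triangle and Cauchy--Schwarz inequalities. The constants improve in both bounds. We also give brief proofs of the three companion guarantees in \cite{DH}, for Basis Pursuit (BP) and the Dantzig Selector (DS).

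\section{Introduction}
An image is usually well described by a few of its Fourier coefficients. Suppose an adversary overwrites a few of its pixels with arbitrary values. Can those coefficients still be found? Bafna, Murtagh, and Vyas \cite{BMV} used IHT for this task in order to protect neural networks from such attacks, and Dhaliwal and Hambrook \cite{DH} gave error bounds with explicit constants.

Both papers stack the signal and the noise into one vector and appeal to the general theory of IHT, which requires the Restricted Isometry Property (RIP). It is easier to leave them unstacked. The new estimate of the signal depends only on the old estimate of the noise, and vice versa. The error in either estimate is sparse, so it is spread thinly in the other basis, and thresholding picks up only a small part of it. This paper does three things:
\begin{enumerate}
\item It proves the main theorem of \cite{DH} in full from one elementary lemma, with no RIP, no eigenvalue estimates, and no quoted results.
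\item It shows that the two bounds in that theorem are one bound, applied to two ways of splitting the observed vector.
\item It proves the other three guarantees of \cite{DH} without dual certificates or null space theorems.
\end{enumerate}

Section \ref{main} states the results and discusses earlier work. The lemma is in Section \ref{threshold} and the main theorem is proved in Section \ref{iht}. Sections \ref{bp} and \ref{ds} treat BP and DS, and are not needed for the main theorem. Section \ref{conclusion} concludes.

\subsection*{Notation}
For a vector $x$, let $\supp(x)$ be the set of indices at which it is non-zero and let $\|x\|_0=|\supp(x)|$. The vector is $s$-sparse when $\|x\|_0\le s$. Given an index set $S$ with complement $\overline S$, the vector $x_S$ agrees with $x$ on $S$ and vanishes on $\overline S$. The head of $x$ is $x_{h(s)}=x_R$, where $R$ indexes $s$ entries of largest modulus, with ties broken arbitrarily. The tail is $x_{t(s)}=x-x_{h(s)}$. We write vectors in $\C^{2n}$ as pairs $(p,q)$ with $p,q\in\C^n$, and put $(p,q)_{h(k,t)}=(p_{h(k)},q_{h(t)})$.

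\section{Main Results}
\label{main}
We describe the model, state the four guarantees, and then explain what our proofs owe to earlier work.

\subsection{The Recovery Problem}
Throughout, $F\in\C^{n\times n}$ is unitary, $k$ and $t$ are integers between $1$ and $n$, and we observe
\[
y=F\hat x+e,\qquad \hat x,e\in\C^n .
\]
The aim is to estimate $\hat x_{h(k)}$ from $y$. In the defense of \cite{BMV,DH}, the image rebuilt from this estimate is passed to a classifier. When the noise $e$ is sparse, we also require the entries of $F$ to be small:
\begin{equation}
\label{flat}
|F_{ij}|^2\le \frac cn\quad\text{for all } i,j .
\end{equation}
In that case we write
\[
A=[F\enspace I]\in\C^{n\times 2n},\qquad \delta=\sqrt{\frac{ckt}{n}} .
\]

\subsection{Results}
The main theorem is Theorem 1 of \cite{DH}.

\begin{theorem}[$\ell_0$-norm IHT]
\label{thm:iht}
Assume \eqref{flat} and let $e$ be $t$-sparse. For an integer $T\ge0$, let $(\hat x^{[T+1]},e^{[T+1]})$ be the output of Algorithm \ref{alg:iht}.
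\begin{enumerate}
\item[(a)] Suppose $\rho=\sqrt{27}\,\delta<1$. With $\tau=\frac{\sqrt3\sqrt{1+2\delta}}{1-\rho}$ and $M=\sqrt{\|\hat x_{h(k)}\|_2^2+\|e\|_2^2}$,
\begin{equation}
\label{eq:a}
\|\hat x^{[T+1]}-\hat x_{h(k)}\|_2\le\rho^{T+1}M+\tau\|\hat x_{t(k)}\|_2 .
\end{equation}
\item[(b)] Suppose $\rho=2\sqrt2\,\delta<1$. With $\tau=\frac{2}{1-\rho}$ and $M=\|\hat x_{h(k)}\|_2$,
\begin{equation}
\label{eq:b}
\|\hat x^{[T+1]}-\hat x_{h(k)}\|_2\le\rho^{T+1}M+\tau\left(\|\hat x_{t(k)}\|_2+\|e\|_2\right).
\end{equation}
\end{enumerate}
In either case, if $0<\epsilon<1$ and $T\ge\log(M/\epsilon)/\log(1/\rho)$, then the term $\rho^{T+1}M$ may be replaced by $\epsilon$.
\end{theorem}

The proof gives more. One may take $\rho=\sqrt{12}\,\delta$ in (a), $\rho=\sqrt6\,\delta$ in (b), and $\tau=\sqrt3/(1-\rho)$ in both. Thus the conditions $ckt<n/27$ and $ckt<n/8$ relax to $ckt<n/12$ and $ckt<n/6$.

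The next result is Theorem 2 of \cite{DH}. The sparsity of $e$ is left out of the statement there but is used in its proof, so we make it explicit.

\begin{theorem}[$\ell_0$-norm BP]
\label{thm:bp0}
Assume \eqref{flat}, let $e$ be $t$-sparse, and suppose $\delta<1$. Put
\[
\beta=\sqrt{\frac{c\max\{k,t\}}{n}},\qquad \theta=\frac{\beta\sqrt{k+t}}{1-\delta},\qquad \tau=\frac{\sqrt{1+\delta}}{1-\delta}.
\]
If $\theta<1$, then every solution $(\hat x^{\#},e^{\#})$ of $\mathrm{BP}(y,A,\|\hat x_{t(k)}\|_2)$ satisfies
\begin{equation}
\label{eq:bp0}
\|\hat x^{\#}-\hat x_{h(k)}\|_2\le\left(\frac{2\tau\sqrt{k+t}}{1-\theta}\Big(1+\frac{\beta}{1-\delta}\Big)+2\tau\right)\|\hat x_{t(k)}\|_2 .
\end{equation}
\end{theorem}

The last two results do not need \eqref{flat}. They are Theorems 3 and 4 of \cite{DH}, with the constant $6$ in the $\ell_2$ bounds lowered to $2$ and $\sqrt8$ respectively.

\begin{theorem}[$\ell_2$-norm BP]
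\label{thm:bp2}
If $\hat x$ is $k$-sparse and $\|e\|_2\le\eta$, then every solution $x^{\#}$ of $\mathrm{BP}(y,F,\eta)$ satisfies
\[
\|x^{\#}-\hat x\|_1\le4\sqrt k\,\eta,\qquad \|x^{\#}-\hat x\|_2\le2\eta .
\]
\end{theorem}

\begin{theorem}[$\ell_\infty$-norm DS]
\label{thm:ds}
If $\hat x$ is $k$-sparse, $\|e\|_\infty\le\eta_1$, and $\|F^*e\|_\infty\le\eta_2$, then every solution $x^{\#}$ of $\mathrm{DS}(y,F,\eta_1,\eta_2)$ satisfies
\[
\|x^{\#}-\hat x\|_1\le4k\eta_2,\qquad \|x^{\#}-\hat x\|_2\le\sqrt{8k}\,\eta_2 .
\]
\end{theorem}

\subsection{Comparison to Related Work}
The only earlier proof of Theorem \ref{thm:iht} that we know of is in \cite{DH}, and it has four parts. For (a), the RIP of $A$ is established through the spectral theorem and Gershgorin's disc theorem. It is then fed into a two-block version of \cite[Theorem 6.18]{FR}, whose proof is omitted. For (b), a further lemma bounds a partial product of $F^*$ and $F$, and a separate computation compares iterate $T$ with iterate $T-2$. That computation gains one factor of $\rho$ every two iterations, so as written it does not give the exponent $T+1$ in \eqref{eq:b}. Lemma \ref{lem:step} and Theorem \ref{thm:rec} below replace all four parts and give the stated exponent.

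The analysis of \cite{BMV} also uses the RIP, quotes a convergence theorem from \cite{BCDH}, and leaves its constants unspecified. The two-line form \eqref{eq:split} of the iteration is the form in which \cite{BMV} states the algorithm. More general convergence theorems, again under restricted isometry hypotheses, are due to Adcock, Brugiapaglia, and King-Roskamp \cite{ABK} for signals that are sparse in levels, and to Hegde and Baraniuk \cite{HB} for pairs of incoherent manifolds.

Both ingredients of Lemma \ref{lem:step} are known. The thresholding estimate \eqref{eq:sqrt3} is the elementary step inside the analysis of Foucart \cite{Fou} and Foucart and Rauhut \cite{FR}. Its sharp form, with the golden ratio in place of $\sqrt3$, is due to Shen and Li \cite{SL} and Zhao and Luo \cite{ZL}. The estimate \eqref{eq:unc} is the uncertainty principle of Donoho and Stark \cite{DS}, and a version of it appears in \cite{BMV}.

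The closest argument to ours is that of Zhao and Sun \cite[proof of Theorem 3.6]{ZS}. They combine these two ingredients block by block, and their multi-block analysis tracks the largest block error, as we do. Their algorithm has additional least-squares steps, and their theorem concerns noiseless real data with a single sparsity level, so it does not yield Theorem \ref{thm:iht}. Our contribution is to show that a blockwise estimate, with a residual term and a separate support count for each block, proves all of Theorem \ref{thm:iht}. In particular, (b) is obtained simply by moving $e$ into the residual. The same move does not suffice in the stacked argument, where it involves supports of sizes $3k$ and $2t$ and gives the rate $\sqrt{18}\,\delta$ rather than the required $\sqrt8\,\delta$.

For BP and DS we claim no new method. Lemma \ref{lem:cone} is the standard cone inequality (see \cite{CRT}). The proof of Theorem \ref{thm:bp0} follows the coherence argument of Cai, Wang, and Xu \cite{CWX}; see Studer and Baraniuk \cite{SB} for pairs of dictionaries.

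\section{Thresholding Inequality}
\label{threshold}
The following lemma says how well thresholding recovers a sparse vector from two perturbations: a vector $Gq$ that is spread out, and an arbitrary vector $r$.

\begin{lemma}
\label{lem:step}
Let $G\in\C^{n\times n}$ satisfy $|G_{ij}|^2\le c/n$ for all $i,j$. Let $1\le s\le n$, and let $u,q,r\in\C^n$ with $u$ being $s$-sparse. Then
\[
\|(u+Gq+r)_{h(s)}-u\|_2\le\sqrt{\frac{3c\,(s+\|u\|_0)\,\|q\|_0}{n}}\;\|q\|_2+\sqrt3\,\|r\|_2 .
\]
\end{lemma}

\begin{proof}
Put $g=Gq+r$, $z=u+g$, and $S=\supp(u)$, and write $z_{h(s)}=z_R$ with $|R|=s$. Since $|S|\le s$, the choice of $R$ gives $\|z_S\|_2\le\|z_R\|_2$. Cancelling the common entries, and using that $z=g$ outside $S$, we get $\|z_{S\setminus R}\|_2\le\|z_{R\setminus S}\|_2\le\|g_R\|_2$. Hence
\begin{equation}
\label{eq:sqrt3}
\|z_R-u\|_2^2=\|g_R\|_2^2+\|(z-g)_{S\setminus R}\|_2^2
\le\|g_R\|_2^2+2\|z_{S\setminus R}\|_2^2+2\|g_{S\setminus R}\|_2^2
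\le3\|g_{R\cup S}\|_2^2 .
\end{equation}
By Cauchy--Schwarz, every entry of $Gq$ has modulus at most $\sqrt{c\|q\|_0/n}\,\|q\|_2$. Therefore
\begin{equation}
\label{eq:unc}
\|g_{R\cup S}\|_2\le\sqrt{\frac{c\,|R\cup S|\,\|q\|_0}{n}}\;\|q\|_2+\|r\|_2 .
\end{equation}
Combining \eqref{eq:sqrt3} and \eqref{eq:unc} with $|R\cup S|\le s+\|u\|_0$ proves the lemma.
\end{proof}

\section{Iterative Hard Thresholding}
\label{iht}
Algorithm \ref{alg:iht} is the iteration of \cite{DH}. It sees only $y$, so we may compare its iterates with any sparse splitting of $y$ that we like. Theorem \ref{thm:rec} does this, and Theorem \ref{thm:iht} follows by choosing two splittings.

\begin{algorithm}[ht]
\caption{$(k,t)$-Iterative Hard Thresholding}
\label{alg:iht}
\begin{algorithmic}[1]
\Procedure{IHT}{$y,A,k,t,T$}
\State $x^{[0]}\gets0$
\For{$i=0,\dots,T$}
\State $x^{[i+1]}\gets\big(x^{[i]}+A^*(y-Ax^{[i]})\big)_{h(k,t)}$
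\EndFor
\State \textbf{return} $x^{[T+1]}$
\EndProcedure
\end{algorithmic}
\end{algorithm}

Write $x^{[i]}=(\hat x^{[i]},e^{[i]})$. Since $A=[F\enspace I]$ and $F^*F=I$, each block cancels from its own update:
\begin{equation}
\label{eq:split}
\hat x^{[i+1]}=\big(F^*(y-e^{[i]})\big)_{h(k)},\qquad e^{[i+1]}=\big(y-F\hat x^{[i]}\big)_{h(t)} .
\end{equation}

\begin{theorem}
\label{thm:rec}
Assume \eqref{flat}. Let $y=Fu+v+r$, where $u$ is $k$-sparse, $v$ is $t$-sparse, and $r\in\C^n$. Put $m=t+\|v\|_0$. If $\sqrt{6ckm/n}\le\rho<1$, then for every $i\ge0$,
\[
\|\hat x^{[i]}-u\|_2\le\rho^i\max\{\|u\|_2,\|v\|_2\}+\frac{\sqrt3}{1-\rho}\,\|r\|_2 .
\]
\end{theorem}

\begin{proof}
Let $E_i=\max\{\|\hat x^{[i]}-u\|_2,\|e^{[i]}-v\|_2\}$. Substituting for $y$ in \eqref{eq:split} gives
\[
\hat x^{[i+1]}=\big(u+F^*(v-e^{[i]})+F^*r\big)_{h(k)},\qquad
e^{[i+1]}=\big(v+F(u-\hat x^{[i]})+r\big)_{h(t)} .
\]
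Apply Lemma \ref{lem:step} to each formula. In the first, $k+\|u\|_0\le2k$, $\|v-e^{[i]}\|_0\le m$, and $\|F^*r\|_2=\|r\|_2$. In the second, $t+\|v\|_0=m$ and $\|u-\hat x^{[i]}\|_0\le2k$. In both, the product of the two counts is at most $2km$, so
\[
E_{i+1}\le\rho E_i+\sqrt3\,\|r\|_2 .
\]
Since $E_0=\max\{\|u\|_2,\|v\|_2\}$, summing the geometric series gives the claim.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:iht}}]
We use Theorem \ref{thm:rec} with $u=\hat x_{h(k)}$ and $i=T+1$.

For (a), take $v=e$ and $r=F\hat x_{t(k)}$. Then $\|r\|_2=\|\hat x_{t(k)}\|_2$ and $m\le2t$, so $\sqrt{6ckm/n}\le\sqrt{12}\,\delta\le\rho$.

For (b), take $v=0$ and $r=F\hat x_{t(k)}+e$. Then $\|r\|_2\le\|\hat x_{t(k)}\|_2+\|e\|_2$ and $m=t$, so $\sqrt{6ckm/n}=\sqrt6\,\delta\le\rho$.

In both cases $\max\{\|u\|_2,\|v\|_2\}\le M$ and $\sqrt3/(1-\rho)\le\tau$, which gives \eqref{eq:a} and \eqref{eq:b}. Finally, the condition $T\ge\log(M/\epsilon)/\log(1/\rho)$ says that $\rho^TM\le\epsilon$, and so $\rho^{T+1}M\le\epsilon$.
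\end{proof}

\subsection{The Tail Term}
Two further estimates, numbered (13) and (14), are recorded in passing in \cite{DH}. They are not part of Theorem \ref{thm:iht}. They bound the $\ell_\infty$ and $\ell_2$ errors by $\tau\|\hat x_{t(k)}\|_2+\epsilon$ times $\sqrt{2ct/n}$ and $2\delta$ respectively. We do not prove them, because they fail without a further hypothesis.

To see this, let $k=t=1$ and let $F$ be the normalized Sylvester--Hadamard matrix, so that $c=1$. The vector $f=n^{-1/2}(1,-1,\dots,1,-1)$ is a row of $F$, so $Ff$ is $1$-sparse. Let $w=(1,1,0,\dots,0)$. The two inputs $\hat x=w\pm f$, $e=\mp Ff$ give the same $y$, and hence the same output for each $T$. Their tails have $\ell_2$-norm at most $\sqrt2$, while their heads are more than $1$ apart in $\ell_\infty$-norm. For one of the two inputs the error therefore exceeds $1/2$ in both norms, whereas those estimates would make it $O(n^{-1/2})$.

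\section{Basis Pursuit}
\label{bp}
For a matrix $B$ and $\eta\ge0$, the program $\mathrm{BP}(y,B,\eta)$ is
\[
\text{minimize } \|z\|_1\quad\text{subject to}\quad\|Bz-y\|_2\le\eta .
\]
We use minimality only through the following lemma.

\begin{lemma}
\label{lem:cone}
If $S=\supp(x)$ and $\|x+d\|_1\le\|x\|_1$, then $\|d_{\overline S}\|_1\le\|d_S\|_1$, and hence $\|d\|_1\le2\|d_S\|_1$.
\end{lemma}

\begin{proof}
We have $\|x\|_1\ge\|x+d_S\|_1+\|d_{\overline S}\|_1\ge\|x\|_1-\|d_S\|_1+\|d_{\overline S}\|_1$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bp0}}]
Put $\eta=\|\hat x_{t(k)}\|_2$, $x=(\hat x_{h(k)},e)$, $S=\supp(x)$, $d=(\hat x^{\#},e^{\#})-x$, and $D=\|d_S\|_2$. Since $y-Ax=F\hat x_{t(k)}$, the vector $x$ is feasible. Thus $\|Ad\|_2\le2\eta$, and Lemma \ref{lem:cone} gives $\|d_{\overline S}\|_1\le\sqrt{k+t}\,D$.

Write $d_S=(p,q)$ and $d_{\overline S}=(p',q')$. Then $p$ is $k$-sparse, $q$ is $t$-sparse, and $\abr{p,p'}=\abr{q,q'}=0$. By \eqref{flat}, $|\abr{Fa,b}|\le\sqrt{c/n}\,\|a\|_1\|b\|_1$ for all $a,b\in\C^n$. It follows that
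\begin{align*}
\big|\|Ad_S\|_2^2-D^2\big|&\le2|\abr{Fp,q}|\le2\delta\|p\|_2\|q\|_2\le\delta D^2,\\
|\abr{Ad_S,Ad_{\overline S}}|&=|\abr{Fp,q'}+\abr{q,Fp'}|\le\beta D\,\|d_{\overline S}\|_1\le\theta(1-\delta)D^2 .
\end{align*}
Therefore
\[
(1-\delta)(1-\theta)D^2\le\operatorname{Re}\abr{Ad_S,Ad}\le2\eta\sqrt{1+\delta}\,D,
\]
so $D\le2\tau\eta/(1-\theta)$ and
\[
\|\hat x^{\#}-\hat x_{h(k)}\|_2\le D+\|d_{\overline S}\|_1\le\frac{2\tau\,(1+\sqrt{k+t})}{1-\theta}\,\eta .
\]
Since $\beta\sqrt{k+t}/(1-\delta)=\theta$, the last expression equals the right side of \eqref{eq:bp0}.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:bp2}}]
Put $d=x^{\#}-\hat x$ and $S=\supp(\hat x)$. Both $x^{\#}$ and $\hat x$ are feasible, so $\|d\|_2=\|Fd\|_2\le2\eta$. Lemma \ref{lem:cone} then gives $\|d\|_1\le2\|d_S\|_1\le2\sqrt k\,\|d\|_2\le4\sqrt k\,\eta$.
\end{proof}

\section{Dantzig Selector}
\label{ds}
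The program $\mathrm{DS}(y,F,\eta_1,\eta_2)$ of \cite{DH} is
\[
\text{minimize } \|z\|_1\quad\text{subject to}\quad\|y-Fz\|_\infty\le\eta_1,\quad\|F^*(y-Fz)\|_\infty\le\eta_2 .
\]

\begin{proof}[\textbf{Proof of Theorem \ref{thm:ds}}]
Put $d=x^{\#}-\hat x$ and $S=\supp(\hat x)$. Both $x^{\#}$ and $\hat x$ are feasible, so $\|d\|_\infty=\|F^*Fd\|_\infty\le2\eta_2$. Lemma \ref{lem:cone} gives $\|d\|_1\le2\|d_S\|_1\le4k\eta_2$, and therefore $\|d\|_2^2\le\|d\|_1\|d\|_\infty\le8k\eta_2^2$.
\end{proof}

\section{Conclusion}
\label{conclusion}
We derived the IHT guarantee of \cite{DH} from the recursion $E_{i+1}\le\rho E_i+\sqrt3\,\|r\|_2$ for the larger of the two block errors. Treating the adversarial noise as something to be estimated gives the first bound, and treating it as part of the residual gives the second. Both bounds hold with smaller constants and for a wider range of $k$ and $t$ than originally stated. The guarantees for BP and DS follow from feasibility, the cone inequality and, for sparse noise, the bound on the entries of $F$.

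\begin{thebibliography}{99}

\bibitem{ABK}
B.~Adcock, S.~Brugiapaglia, and M.~King-Roskamp.
The benefits of acting locally: Reconstruction algorithms for sparse in levels signals with stable and robust recovery guarantees.
arXiv:2006.13389, 2020.

\bibitem{BMV}
M.~Bafna, J.~Murtagh, and N.~Vyas.
Thwarting adversarial examples: An $L_0$-robust sparse Fourier transform.
In \emph{Advances in Neural Information Processing Systems}, pages 10075--10085, 2018.

\bibitem{BCDH}
R.~G. Baraniuk, V.~Cevher, M.~F. Duarte, and C.~Hegde.
Model-based compressive sensing.
\emph{IEEE Transactions on Information Theory}, 56(4):1982--2001, 2010.

\bibitem{CWX}
T.~T. Cai, L.~Wang, and G.~Xu.
Stable recovery of sparse signals and an oracle inequality.
\emph{IEEE Transactions on Information Theory}, 56(7):3516--3522, 2010.

\bibitem{CRT}
E.~J. Cand\`es, J.~Romberg, and T.~Tao.
Stable signal recovery from incomplete and inaccurate measurements.
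\emph{Communications on Pure and Applied Mathematics}, 59(8):1207--1223, 2006.

\bibitem{DH}
J.~Dhaliwal and K.~Hambrook.
Recovery guarantees for compressible signals with adversarial noise.
arXiv:1907.06565, 2019.

\bibitem{DS}
D.~L. Donoho and P.~B. Stark.
Uncertainty principles and signal recovery.
\emph{SIAM Journal on Applied Mathematics}, 49(3):906--931, 1989.

\bibitem{Fou}
S.~Foucart.
Hard thresholding pursuit: An algorithm for compressive sensing.
\emph{SIAM Journal on Numerical Analysis}, 49(6):2543--2563, 2011.

\bibitem{FR}
S.~Foucart and H.~Rauhut.
\emph{A Mathematical Introduction to Compressive Sensing}.
Birkh\"auser, 2013.

\bibitem{HB}
C.~Hegde and R.~G. Baraniuk.
Signal recovery on incoherent manifolds.
arXiv:1202.1595, 2012.

\bibitem{SL}
J.~Shen and P.~Li.
A tight bound of hard thresholding.
arXiv:1605.01656, 2016.

\bibitem{SB}
C.~Studer and R.~G. Baraniuk.
Stable restoration and separation of approximately sparse signals.
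arXiv:1107.0420, 2011.

\bibitem{ZL}
Y.-B. Zhao and Z.-Q. Luo.
Improved RIP-based bounds for guaranteed performance of two compressed sensing algorithms.
arXiv:2007.01451, 2020.

\bibitem{ZS}
Y.-B. Zhao and Z.-F. Sun.
Splitting alternating algorithms for sparse solutions of linear systems with concatenated orthogonal matrices.
arXiv:2509.24558, 2025.

\end{thebibliography}

\end{document}
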